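# BLOCK DIAGONALIZING ULTRAMETRIC MATRICES WITH INCIDENCE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Temesvári, De Dominicis and Kondor on four-replica matrices with Parisi symmetry. As in their work, the number of replicas is a positive integer, the number $R$ of symmetry breaking steps is arbitrary, and successive box sizes have integer ratios of at least four. One orthogonal transformation reduces all such matrices to blocks of sizes $1\times1$ and $(R+1)\times(R+1)$, which admit no further common reduction. We obtain the blocks, their multiplicities, the matrix elements in terms of the blocks, and the equation for the inverse. The proof rests on one observation about four replicas and on the Gram matrix of the maps that send a vector $x_\alpha$ to $x_\alpha+x_\beta$ on one level of the hierarchy.

## 1. Introduction

Fluctuations around a solution with broken replica symmetry [1] are governed by a matrix whose rows and columns are labelled by pairs of replicas. This matrix commutes with every permutation that preserves Parisi's hierarchy of boxes. Temesvári, De Dominicis and Kondor [2] called such matrices ultrametric. They found a common block diagonal form for them, computed the blocks, and reduced the inversion problem to $R+2$ linear systems of size $R+1$. Their derivation uses explicit families of non-orthogonal vectors, and most of the long verifications are left to the reader.

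Later derivations use Fourier analysis. De Dominicis, Carlucci and Temesvári [3] recognized the kernels of [2] as replica Fourier transforms and obtained the blocks from convolutions on trees of five and six replicas. The transform was related to group characters in [4] and to $p$-adic analysis in [5]. Detailed treatments were given by Pimentel and De Dominicis [6] and by Crisanti and De Dominicis [7].

The last of these is closest to the present work. Our decomposition (19) appears there, element by element, as eqs. (85) and (86), and it has its origins in [2,3]. In [7] it is derived by listing the tree diagrams of four replicas. The authors remark that it could be used to compute the spectrum directly in replica space, but they solve the eigenvalue problem by Fourier transforming all four indices and constructing eigenvectors in Fourier space.

Our purpose is to simplify the proof, and we do so in three places.

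- A single statement about four replicas, eq. (2), replaces the list of diagrams. The decomposition then follows by telescoping.
- We observe that one of its two terms factors through the space of vectors with a single replica index. All the large blocks then come from one Gram matrix, eq. (7), with no Fourier transform of the four-replica matrix and no sum over larger trees.
- The remaining eigenspaces are defined as orthogonal complements. No replicon eigenvector has to be constructed or checked, the multiplicities are found by subtraction, and the basis is complete by construction.

The irreducibility of the blocks follows from the same decomposition.

The tools are classical. For $R=0$, the vectors $x_\alpha+x_\beta$ and their orthogonal complement are the modes of de Almeida and Thouless [8]. The use of an incidence matrix and its Gram matrix is the standard way to find the spectrum of a line graph [9]. We also need the spectrum of a two-index Parisi matrix [10,11], which is rederived below. No result of these works is assumed. The number $n$ of replicas remains a positive integer, and we make no claim about the limit $n\to0$.

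Sec. 2 defines the matrices and classifies their elements. Sec. 3 constructs the basis. Sec. 4 states and proves the theorem. The Appendix, which is not needed for the proof, matches our formulae with those of [2].

## 2. Ultrametric matrices and their elements

Fix $R\ge0$ and integers $n=p_0>p_1>\dots>p_{R+1}=1$. As in [2], each ratio $p_r/p_{r+1}$ is assumed to be an integer not smaller than 4. Put $\delta_r=p_r-p_{r+1}$. We write $i\wedge j=\min(i,j)$, and $[\,\cdot\,]$ for the indicator of a condition. Unless otherwise stated, $r,s$ run from $0$ to $R$, and $i,j,k,l,t,v$ run from $0$ to $R+1$.

For each $k$ the $n$ replicas are partitioned into *$k$-boxes* of size $p_k$, each partition refining the preceding one. The *overlap* $\alpha\cap\beta$ is the largest $k$ for which $\alpha$ and $\beta$ share a $k$-box. It satisfies

$$\alpha\cap\gamma\ \ge\ (\alpha\cap\beta)\wedge(\beta\cap\gamma).\tag{1}$$

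A *pair* is a set $\{\alpha,\beta\}$ of two distinct replicas, and its *level* is $\alpha\cap\beta$. Let $V$ be the space of real functions on pairs, with the standard scalar product. Let $G$ be the group of permutations of the replicas that send boxes to boxes. A real matrix $M_{\alpha\beta,\gamma\delta}$ acting on $V$ is **ultrametric** if it commutes with $G$. We do not require $M$ to be symmetric. Products and inverses of ultrametric matrices are then ultrametric.

Let $B,B'$ be distinct $(r+1)$-boxes in the same $r$-box. The pairs with one member in $B$ and the other in $B'$ form a *rectangle* of level $r$. These rectangles partition the $n\delta_r/2$ pairs of level $r$, so there are $n\delta_r/(2p_{r+1}^2)$ of them.

**The relative position of two pairs**

Take pairs $\{\alpha,\beta\}$ and $\{\gamma,\delta\}$ of levels $r$ and $s$. They may have members in common. Name the members so that $t=\alpha\cap\gamma$ is the largest of the four overlaps between one pair and the other, and put $v=\beta\cap\delta$. Then

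$$\begin{gathered}\beta\cap\gamma=r\wedge t,\qquad \alpha\cap\delta=s\wedge t,\\ \text{and either}\quad\text{(a)}\ \ v=r\wedge s\wedge t\quad\text{or}\quad\text{(b)}\ \ r=s<v\le t.\end{gathered}\tag{2}$$

Indeed, $\beta\cap\gamma\le t$, so (1) gives both $r\ge\beta\cap\gamma$ and $\beta\cap\gamma\ge r\wedge t$. This proves the first equality, and the second follows by exchanging the pairs. For the alternative, we may assume $r\le s$. By (1), $v\ge r\wedge s\wedge t=r\wedge t$. If the inequality is strict, then $t\ge v>r$. The chain $\alpha,\gamma,\delta,\beta$ gives $r\ge t\wedge s\wedge v$, which forces $s=r$. This proves (2).

Case (b) says exactly that the two pairs lie in the same rectangle.

Two quadruples of replicas with the same mutual overlaps are related by an element of $G$. To see this, match the boxes met by one quadruple with the corresponding boxes met by the other. This matching respects inclusion. It extends to all $k$-boxes, successively for $k=1,\dots,R+1$, because boxes of equal size have equally many sub-boxes.

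By (2), the elements of an ultrametric matrix therefore have the form

$$M_{\alpha\beta,\gamma\delta}=\begin{cases}M^{r,s}_t&\text{in case (a)},\\ M^{r,r}_{t,v}&\text{in case (b)}.\end{cases}\tag{3}$$

Conversely, every matrix of this form commutes with $G$. Any label that is not realized by two pairs is assigned the value zero, so we need not check which labels occur. We extend the notation by

$$M^{r,s}_{-1}=0,\qquad M^{r,r}_{t,r}=M^{r,r}_t\quad(t\ge r),\qquad M^{r,r}_{v,t}=M^{r,r}_{t,v}.$$

## 3. An orthonormal basis

We begin in $\mathbb R^n$. The matrix $P_k$ with elements $[\alpha\cap\gamma\ge k]/p_k$ is the orthogonal projection onto the vectors that are constant on $k$-boxes. These spaces increase with $k$ and have dimensions $n/p_k$. Hence, with $P_{-1}=0$, the differences $E_k=P_k-P_{k-1}$ are mutually orthogonal projections with sum $I$. Their ranges $U_k$ have dimensions

$$\mu(0)=1,\qquad \mu(k)=n\Big(\frac1{p_k}-\frac1{p_{k-1}}\Big)\quad(k\ge1).\tag{4}$$

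For a function $a$ of the overlap, put $a(-1)=0$ and $\nabla a(j)=a(j)-a(j-1)$. Since $a(t)=\sum_{j\le t}\nabla a(j)$, the matrix with elements $a(\alpha\cap\gamma)$ is

$$\sum_j p_j\nabla a(j)\,P_j=\sum_k\Big(\sum_{j\ge k}p_j\nabla a(j)\Big)E_k.\tag{5}$$

**The first and second families**

Define the *incidence maps* $T_r:\mathbb R^n\to V$ by

$$(T_rx)_{\alpha\beta}=[\alpha\cap\beta=r]\,(x_\alpha+x_\beta).\tag{6}$$

Different levels are disjoint, so $T_r^\top T_s=0$ for $r\ne s$. The $(\alpha,\gamma)$ element of $T_r^\top T_r$ counts the pairs of level $r$ that contain both $\alpha$ and $\gamma$. This number is $\delta_r$ if $\alpha=\gamma$, and $[\alpha\cap\gamma=r]$ otherwise. Thus

$$T_r^\top T_r=\delta_rI+p_rP_r-p_{r+1}P_{r+1}=\sum_k2\Delta^{(k)}_rE_k,\tag{7}$$

where

$$2\Delta_r^{(k)}=\begin{cases}2\delta_r,&k\le r,\\ \delta_r-p_{r+1},&k=r+1,\\ \delta_r,&k>r+1.\end{cases}\tag{8}$$

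All these numbers are positive. Let $x$ run through an orthonormal basis of each $U_k$. By (7), the vectors

$$|x;r\rangle=\big(2\Delta^{(k)}_r\big)^{-1/2}\,T_rx,\qquad r=0,\dots,R,\tag{9}$$

are orthonormal. Those with $k=0$ form the first, or longitudinal, family. The others form the second, or anomalous, family.

**The third family**

Fix a level $r$. The following notation depends on $r$:

$$F_{r+1}=P_{r+1},\quad \nu_{r+1}=\frac1{p_{r+1}};\qquad F_k=E_k,\quad \nu_k=\frac1{p_k}-\frac1{p_{k-1}}\quad(k>r+1).\tag{10}$$

The $F_k$ act within each $(r+1)$-box separately. On one such box they are mutually orthogonal projections with sum $I$ and ranks $p_{r+1}\nu_k$.

The functions on a rectangle with sides $B,B'$ form the space $\mathbb R^B\otimes\mathbb R^{B'}$, which is the orthogonal sum of the ranges of the $F_k\otimes F_l$. For $r<k\le l$, let $W(r;k,l)$ be the sum of the ranges of $F_k\otimes F_l$ and $F_l\otimes F_k$ over all rectangles of level $r$. The order of $B,B'$ plays no role in this definition, so these spaces are $G$-invariant. Their orthogonal sum is $V$. Multiplying ranks by the number of rectangles gives

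$$\dim W(r;k,l)=(2-[k=l])\,\tfrac12n\delta_r\nu_k\nu_l.\tag{11}$$

On a rectangle of level $r$, the vector $T_rx$ equals $x|_B\otimes\mathbf 1+\mathbf 1\otimes x|_{B'}$. The constant vector $\mathbf 1$ is fixed by $F_{r+1}$, and a vector $x\in U_j$ is fixed by $F_{\max(j,r+1)}$. Consequently

$$T_rU_j\subset W\big(r;r+1,\max(j,r+1)\big).\tag{12}$$

Define $Z(r;k,l)$ as the orthogonal complement, inside $W(r;k,l)$, of the spaces $T_rU_j$ placed there by (12). Since the $W$'s are mutually orthogonal, $Z(r;k,l)$ is orthogonal to all the vectors (9). In other words, every $T_s^\top$ vanishes on it.

The dimension removed from (11) is $0$ if $k>r+1$. It is $\mu(l)=n\nu_l$ if $k=r+1<l$, and $\sum_{j\le r+1}\mu(j)=n/p_{r+1}$ if $k=l=r+1$. Therefore

$$\begin{gathered}\dim Z(r;k,l)=(2-[k=l])\,\mu(r;k,l),\\ \mu(r;k,l)=\tfrac12n\nu_k\nu_l\Big(\delta_r-\big([k=r+1]+[l=r+1]\big)p_{r+1}\Big).\end{gathered}\tag{13}$$

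These dimensions are positive, because $\delta_r\ge3p_{r+1}$.

Any orthonormal bases of the spaces $Z(r;k,l)$ will serve as the third, or replicon, family. Together with (9) they form an orthonormal basis of $V$, chosen without reference to $M$.

## 4. The blocks and the inverse

Put $c_r(j)=1+[j\le r]$. To an ultrametric matrix $M$ we associate the **kernels**

$$K_k(r,s)=\sum_{j\ge k}\frac{4p_j}{c_r(j)c_s(j)}\big(M^{r,s}_j-M^{r,s}_{j-1}\big)\tag{14}$$

and, for $k,l>r$, the numbers

$$\begin{gathered}\lambda(r;k,l)=\sum_{i\ge k}\sum_{j\ge l}p_ip_j\,d^{\,r}_{ij},\\ d^{\,r}_{ij}=M^{r,r}_{i,j}-M^{r,r}_{i-1,j}-M^{r,r}_{i,j-1}+M^{r,r}_{i-1,j-1}.\end{gathered}\tag{15}$$

They satisfy $\lambda(r;k,l)=\lambda(r;l,k)$. We also set

$$\Lambda(k,r)=\lambda\big(r;r+1,\max(k,r+1)\big),\qquad \phi_k(t)=\begin{cases}1,&t\ge k,\\ -p_k/\delta_{k-1},&t=k-1,\\ 0,&t<k-1.\end{cases}$$

Let $K_k$ be the $(R+1)\times(R+1)$ matrix (14). Let $\Lambda_k$ and $\Delta_k$ be the diagonal matrices with elements $\Lambda(k,r)$ and $\Delta^{(k)}_r$.

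**Theorem.** *Suppose that all the ratios $p_r/p_{r+1}$ are integers not smaller than 4.*

*(i) Every ultrametric matrix $M$ is block diagonal in the basis of Sec. 3. For $k=0,\dots,R+1$, the first two families carry $\mu(k)$ copies of the block*

$$M^{(k)}=\Lambda_k+\tfrac12\Delta_k^{1/2}K_k\Delta_k^{1/2}.\tag{16}$$

*All other blocks are $1\times1$: on the space $Z(r;k,l)$, whose dimension is (13), $M$ is multiplication by $\lambda(r;k,l)$.*

*(ii) Every choice of real blocks $M^{(k)}$ and real numbers $\lambda(r;k,l)$, $r<k\le l$, comes from exactly one ultrametric matrix. That matrix is symmetric if and only if the blocks are. No block admits a further reduction common to all ultrametric matrices, or even to all symmetric ones.*

*(iii) $M$ is invertible if and only if every $\lambda(r;k,l)$ is nonzero and every $M^{(k)}$ is invertible. Its inverse then has replicon eigenvalues $1/\lambda(r;k,l)$, and its kernels $K'_k$ are the unique solutions of*

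$$\tfrac12K_k\Delta_kK'_k+\Lambda_kK'_k+K_k\Lambda_k^{-1}=0.\tag{17}$$

*(iv) With the notation of (2), the elements of any ultrametric matrix are recovered from its kernels and replicon eigenvalues by*

$$\begin{aligned}M_{\alpha\beta,\gamma\delta}={}&\sum_k\frac{\mu(k)}{4n}K_k(r,s)\big\{\phi_k(t)+\phi_k(r\wedge t)+\phi_k(s\wedge t)+\phi_k(v)\big\}\\ &+[r=s<v]\sum_{k,l>r}\nu_k\nu_l\,\phi_k(t)\phi_l(v)\,\lambda(r;k,l).\end{aligned}\tag{18}$$

**Proof.** Let $D$ be the operator that multiplies $W(r;k,l)$ by $\lambda(r;k,l)$. All four statements will follow from the identity

$$M=D+N,\qquad N=\tfrac14\sum_{r,s,k}K_k(r,s)\,T_rE_kT_s^\top.\tag{19}$$

*The identity (19).* Fix $r,s$ and define $a$ by

$$a(-1)=0,\qquad c_r(j)c_s(j)\,\nabla a(j)=M^{r,s}_j-M^{r,s}_{j-1}.$$

By (5) and (14), the matrix $\frac14\sum_kK_k(r,s)E_k$ has elements $a(\alpha\cap\gamma)$. The maps $T_r$ and $T_s^\top$ sum these over the members of the two pairs. For pairs of levels $r$ and $s$, eq. (2) therefore gives

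$$N_{\alpha\beta,\gamma\delta}=a(t)+a(r\wedge t)+a(s\wedge t)+a(v).\tag{20}$$

On the other hand, for every $t$,

$$a(t)+a(r\wedge t)+a(s\wedge t)+a(r\wedge s\wedge t)=M^{r,s}_t.\tag{21}$$

Indeed, both sides vanish at $t=-1$, and the increment of each from $t-1$ to $t$ is $(1+[t\le r])(1+[t\le s])\nabla a(t)$.

In case (a), eqs. (20) and (21) show that the elements of $M$ and $N$ agree. Hence $M-N$ acts within each rectangle separately.

In case (b), the right side of (20) is $a(t)+a(v)+2a(r)$. By (21), $M^{r,r}_j=a(j)+3a(r)$ for $j\ge r$, so this equals $M^{r,r}_t+M^{r,r}_v-M^{r,r}_r$. The corresponding element of $M-N$ is thus

$$M^{r,r}_{t,v}-M^{r,r}_{t,r}-M^{r,r}_{r,v}+M^{r,r}_{r,r}=\sum_{i,j>r}d^{\,r}_{ij}\,[t\ge i]\,[v\ge j].$$

Here $t$ and $v$ are the overlaps within the two sides of the rectangle, and the expression is symmetric in them. Since $P_i=F_{r+1}+\dots+F_i$ for $i>r$, on this rectangle we have

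$$M-N=\sum_{i,j>r}p_ip_j\,d^{\,r}_{ij}\,P_i\otimes P_j=\sum_{k,l>r}\lambda(r;k,l)\,F_k\otimes F_l=D.\tag{22}$$

This proves (19).

*Part (i).* Every $T_s^\top$ vanishes on $Z(r;k,l)$, so $M=D=\lambda(r;k,l)$ there. For $x\in U_k$, we evaluate $DT_sx$ by (12) and $NT_sx$ by (7):

$$MT_sx=\Lambda(k,s)\,T_sx+\tfrac12\sum_rK_k(r,s)\,\Delta_s^{(k)}\,T_rx.\tag{23}$$

With the normalization (9), this is (16).

*Part (ii).* Prescribe the $\lambda$'s and the blocks. Since $\Delta_k$ is invertible, (16) can be solved for $K_k$. Use these data to define $M$ by (19). The spaces $W$ are $G$-invariant and the maps $T_r$ and $E_k$ commute with the action of $G$, so $M$ is ultrametric.

The proof of (i) used only the form (19), so $M$ has the prescribed blocks. It is determined by them, and the statement on symmetry holds because the basis is orthonormal. Finally, a symmetric matrix can send a given nonzero vector to any vector. The symmetric matrices of size $R+1$ therefore have no common invariant subspace other than zero and the whole space.

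*Part (iii).* The criterion follows from (i), since all the multiplicities are positive. For the same reason, and because $\Delta_k$ is invertible, the $\lambda$'s and the kernels can be read off from the block form. Multiplying two blocks (16), we find that a product $MM'$ has replicon eigenvalues $\lambda\lambda'$ and kernels

$$\tfrac12K_k\Delta_kK'_k+\Lambda_kK'_k+K_k\Lambda'_k.\tag{24}$$

The identity matrix has $\lambda=1$ and $K_k=0$. Taking $M'=M^{-1}$ gives $\lambda'=1/\lambda$ and (17). The coefficient of $K'_k$ in (17) is $\Delta_k^{-1/2}M^{(k)}\Delta_k^{1/2}$, which is invertible, so the solution is unique.

*Part (iv).* By their definitions, $E_k$ has elements $\frac{\mu(k)}n\phi_k(\alpha\cap\gamma)$, and $F_k$ has elements $\nu_k\phi_k(\alpha\cap\gamma)$ inside an $(r+1)$-box. The first line of (18) is then (20), and the second is the element of $D$ given by (22). ∎

The identity (19) also accounts for the cancellations between sectors observed in [2]. By (7), the projection onto the first two families is $\Pi=\sum_{r,k}T_rE_kT_r^\top/(2\Delta_r^{(k)})$. These families contribute $M\Pi=N+D\Pi$ to the matrix, while the third contributes $M(I-\Pi)=D-D\Pi$. The term that cancels is $D\Pi$. Its elements are given by the first line of (18), with $K_k(r,s)$ replaced by $2[r=s]\Lambda(k,r)/\Delta_r^{(k)}$. This yields the separate contributions of the two sectors as well.

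## Appendix

We check here that the theorem gives the formulae of [2]. Equation numbers of that paper carry the prefix T.

*Elements, kernels and multiplicities.* By (2), the two lower indices in the parametrization (T3) are $t$ and $r\wedge t$ in case (a), and $t$ and $v$ in case (b). The matrices of [2] are therefore our symmetric ultrametric matrices. Substituting $M^{r,s}_t=M^{r,s}_{r\wedge t,\,t}$ in (14) gives the six formulae (T47)–(T52). Eq. (15) is (T41), and (8) is (T45).

The multiplicities (4) and (13) are (T26), (T33), (T35) and (T36). In [2] the labels $(r;k,l)$ and $(r;l,k)$, which have the same eigenvalue, are counted separately. This accounts for the factor $2-[k=l]$ in (13).

*Blocks.* For fixed $k$, put $\theta_r=1$ if $r<k-1$ and $\theta_r=2$ otherwise. In the basis $T_rx/\theta_r$, eq. (23) gives the block

$$[r=s]\,\Lambda(k,r)+\frac{\theta_r}{2\theta_s}\,\Delta_s^{(k)}K_k(r,s).$$

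This is (T44), because the weight (T28) is $g_s^{(k)}=2\Delta_s^{(k)}/\theta_s^2$ and the fraction in (T44) is $\theta_r\theta_s/4$. Its eigenvalue equation is (T53). Eqs. (24) and (17) give (T54) and (T57).

*Elements in terms of kernels.* The final forms of (T65)–(T76) are special cases of (18). The table lists the four arguments of $\phi_k$ in the first line of (18), in the letters used in each formula of [2].

| Formula | Arguments | Formula | Arguments |
|---|---|---|---|
| T65 | $R+1,\ R+1,\ r,\ r$ | T71 | $t,\ s,\ r,\ r$ |
| T66 | $R+1,\ t,\ r,\ r$ | T72 | $r,\ r,\ r,\ r$ |
| T67 | $R+1,\ r,\ r,\ r$ | T73 | $s,\ s,\ r,\ r$ |
| T68 | $R+1,\ r,\ s,\ r\wedge s$ | T74 | $r,\ r,\ r,\ r$ |
| T69 | $t,\ t,\ t,\ t$ | T75 | $s,\ r,\ r,\ r$ |
| T70 | $t,\ t,\ s,\ s$ | T76 | $s,\ t,\ r,\ r$ |

Only (T65), (T66) and (T76) belong to case (b). The coefficient $2\mu_{\rm reg}(r;k,l)/(n\delta_r)$ appearing in them is $\nu_k\nu_l$, and in (T66) the replicon sum has been symmetrized in $k,l$.

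The products in [2] expand into our sums by means of

$$\frac{\Delta_r^{(k)}}{\delta_r}=\frac{1+\phi_k(r)}2,\qquad \phi_k(R+1)=1,\qquad \phi_k(i)\phi_k(j)=\phi_k(i)\quad(i<j).$$

In (T67b) and (T75b) one also uses that the fraction containing Kronecker symbols equals $(1+3\phi_k(r))/(2+2\phi_k(r))$.
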